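# A SHORT CONVERGENCE PROOF FOR AN ACTIVE-SET NEWTON METHOD FOR LINEAR INEQUALITY-CONSTRAINED MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Forsgren and Murray for active-set Newton methods is given a simpler proof. The hypotheses are theirs: a twice continuously differentiable objective, a compact feasible level set, and linear independence of the active constraints at second-order constrained stationary points. So are the conclusions. Every limit point has nonnegative Lagrange multipliers and a Hessian that is positive semidefinite on the null space of the active constraints. If the multipliers are positive and this reduced Hessian is positive definite, the whole sequence converges, and unit Newton steps give a quadratic rate when the Hessian is locally Lipschitz continuous. The proof considers the working sets that are maximal, under inclusion, among those that recur near the limit point. This removes the original induction on the size of the working set, together with all counting of iterations.

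**Key words.** linear inequality constraints, active-set method, negative curvature, second-order optimality conditions, global convergence

**AMS subject classifications.** 49M37, 65K05, 90C30

## 1. Introduction

This paper concerns the convergence of a linesearch method for the problem

$$
\begin{array}{ll}\underset{x\in\mathbb R^n}{\text{minimize}} & f(x)\\ \text{subject to} & Ax\ge b,\end{array}\tag{1.1}
$$

with $f\in C^2$ and $A\in\mathbb R^{m\times n}$. The method is that of Forsgren and Murray [3]. It uses directions of negative curvature and may add or delete several constraints in one iteration. Under compactness and primal nondegeneracy assumptions, their main result [3, Theorem 4.6] shows that all limit points satisfy the second-order necessary conditions. Our purpose is to prove that theorem, including its assertions about local convergence, by a simpler argument.

Among earlier active-set linesearch methods, those of Rosen [9] and Byrd and Shultz [2] aim at first-order points, and those of McCormick [6] and Gill and Murray [4] at second-order points; we rely on the account of this work in [3, section 1]. More recently, Hager and Tarzanagh [5] have combined a similar linesearch with a gradient-projection phase. Their global analysis depends on that phase, which the present method does not have. The only earlier proof we know of the theorem considered here is the one in [3].

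The difficulty lies in the sign of the multipliers. Strict complementarity is not assumed, so constraints with zero multipliers may or may not belong to the working set near a limit point. In [3, Lemmas 4.4 and 4.5], the algorithm is followed from a deletion, through a run of additions, until the working set repeats. The new set is shown to be larger than the old one, and the construction is repeated on nested subsequences up to $\min\{m,n\}$ times. A second search through the iterations, forward or backward according to the case, then connects this result to an arbitrary limit point.

We replace both constructions by one observation: *each working set is contained in its predecessor or in its successor*. A set that is maximal among those recurring near a limit point must therefore be kept for two consecutive iterations. It follows that every maximal set contains all the constraints with nonzero multipliers. If some multiplier were negative, the deletion rule would spare the constraints with zero multipliers, and these two facts would leave no room to add a constraint. But steps that add no constraint force the multipliers to be nonnegative.

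The other ingredients are not new, although they are proved here in full. The linesearch estimate is that of Moré and Sorensen [7], as adapted in [3, Lemmas 4.1–4.3]. The idea of comparing working sets through the uniqueness of the multipliers and the deletion rule comes from the proof of [3, Lemma 4.5]. The local analysis combines a standard capture argument (cf. Bertsekas [1, section 1.2]) with the classical estimates for Newton's method (cf. Moré and Sorensen [8]).

## 2. Notation and assumptions

At the iterate $x_k$, write $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$. Constraint $i$ is $a_i^Tx\ge b_i$, and it is *active* where it holds with equality. The *working set* $\mathcal W_k$ is a set of indices of constraints active at $x_k$. The corresponding rows of $A$ form $A_k$, and the columns of $Z_k$ are an orthonormal basis for the null space of $A_k$. The choice of basis is immaterial, so we let $Z_k$ depend only on $\mathcal W_k$. For a given feasible point, $\mathcal A$ denotes the set of all active indices, and $A_A$ and $Z_A$ are the analogous matrices.

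Multiplier vectors are indexed by constraint number, and norms are Euclidean. The least eigenvalue of a symmetric matrix is denoted by $\lambda_{\min}$, and a minimum over an empty set is $+\infty$. A *subsequence* $I$ is an infinite set of iteration indices, and $\lim_{k\in I}$ is the limit along it.

The assumptions are those of [3].

**A1.** The function $f$ has continuous second derivatives.

**A2.** The point $x_0$ is feasible, and $\{x: Ax\ge b,\ f(x)\le f(x_0)\}$ is compact.

**A3.** The rows of $A_A$ are linearly independent at every feasible point $\bar x$ at which
$$Z_A^T\nabla f(\bar x)=0\quad\text{and}\quad\lambda_{\min}(Z_A^T\nabla^2f(\bar x)Z_A)\ge0.$$

## 3. Definition of the algorithm

We recall the conditions of [3, section 3]. The iterates satisfy

$$x_{k+1}=x_k+\alpha_kp_k,\qquad p_k=s_k+d_k+q_k,$$

where the sequences $\{s_k\}$, $\{d_k\}$, and $\{q_k\}$ are bounded and

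$$A_ks_k=A_kd_k=0,\quad A_kq_k\ge0,\qquad g_k^Ts_k\le0,\quad g_k^Td_k\le0,\quad g_k^Tq_k\le0.\tag{3.1}$$

In [3] it is also required that nonzero $s_k$ and $q_k$ give strict descent, that $A_kq_k\ne0$ when $q_k\ne0$, and that each $A_k$ have full row rank. These further requirements are not used below.

### 3.1. Properties of $s_k$, $d_k$, and $\pi_k$

A nonzero $d_k$ satisfies $d_k^TH_kd_k<0$. Each iteration provides multiplier estimates $(\pi_k)_i$, $i\in\mathcal W_k$, the least of which is $\pi_{\min,k}$. For every subsequence $I$,

$$\lim_{k\in I}g_k^Ts_k=0\ \Rightarrow\ \lim_{k\in I}\|Z_k^Tg_k\|=0\ \text{ and }\ \lim_{k\in I}s_k=0,\tag{3.2}$$

$$\lim_{k\in I}d_k^TH_kd_k=0\ \Rightarrow\ \liminf_{k\in I}\lambda_{\min}(Z_k^TH_kZ_k)\ge0\ \text{ and }\ \lim_{k\in I}d_k=0,\tag{3.3}$$

$$\lim_{k\in I}\|Z_k^Tg_k\|=0\ \Rightarrow\ \lim_{k\in I}\|g_k-A_k^T\pi_k\|=0.\tag{3.4}$$

### 3.2. Properties of $q_k$

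The direction $q_k$, which serves to delete constraints, obeys the rule

$$q_k=0\quad\text{if}\quad\pi_{\min,k}\ge0\ \text{ or }\ \mathcal W_k\not\subseteq\mathcal W_{k-1}.\tag{3.5}$$

A constant $\nu\in(0,1]$ is fixed. For every subsequence $I$ on which $\mathcal W_k\subseteq\mathcal W_{k-1}$,

$$\lim_{k\in I}g_k^Tq_k=0\ \Rightarrow\ \liminf_{k\in I}\pi_{\min,k}\ge0\ \text{ and }\ \lim_{k\in I}q_k=0,\tag{3.6a}$$

$$a_i^Tq_k>0\ \Rightarrow\ (\pi_k)_i\le\nu\pi_{\min,k}\qquad(k\in I,\ i\in\mathcal W_k).\tag{3.6b}$$

### 3.3. Definition of the steplength

Fix $0<\mu<\frac12$, $\mu\le\eta<1$, and $\alpha_{\max}\ge1$. Put $\phi_k(\alpha)=f(x_k+\alpha p_k)$ and

$$\gamma_k=-\phi_k'(0),\qquad\kappa_k=\max\{-\phi_k''(0),0\}.$$

Both numbers are nonnegative. Let $\bar\alpha_k$ be the largest $\alpha\in[0,\alpha_{\max}]$ for which $x_k+\alpha p_k$ is feasible. The steplength is zero when $\bar\alpha_k=0$. In all other cases $0<\alpha_k\le\bar\alpha_k$,

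$$\phi_k(\alpha_k)\le\phi_k(0)-\mu\left(\gamma_k\alpha_k+\tfrac12\kappa_k\alpha_k^2\right),\tag{3.7}$$

and either $\alpha_k=\bar\alpha_k$ or

$$|\phi_k'(\alpha_k)|\le\eta(\gamma_k+\kappa_k\alpha_k).\tag{3.8}$$

### 3.4. Properties of $\mathcal W_k$

An index $i\in\mathcal W_k$ is retained in $\mathcal W_{k+1}$ exactly when $a_i^Tp_k=0$. New indices are chosen from

$$\{i\notin\mathcal W_k:\ a_i^Tp_k<0,\ a_i^Tx_{k+1}=b_i\},$$

and at least one is chosen if this set is nonempty. The update has three consequences.

**P1.** If $i\in\mathcal W_k\setminus\mathcal W_{k+1}$, then $a_i^Tq_k>0$.

**P2.** For each $k\ge1$, either $\mathcal W_k\subseteq\mathcal W_{k-1}$ or $\mathcal W_k\subseteq\mathcal W_{k+1}$.

**P3.** If $\mathcal W_{k+1}\subseteq\mathcal W_k$ and $\alpha_k<\alpha_{\max}$, then $\alpha_k>0$ and (3.8) holds.

Property P1 holds because $A_kp_k=A_kq_k\ge0$, and P2 follows from P1 and (3.5). For P3, note that a step with $\alpha_k=\bar\alpha_k<\alpha_{\max}$ ends on a constraint with $a_i^Tp_k<0$. Such a constraint is not in $\mathcal W_k$, so some index is added. The hypotheses of P3 therefore imply $\alpha_k\ne\bar\alpha_k$, and section 3.3 gives the conclusion.

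## 4. Convergence results

Throughout this section, A1–A3 hold and $\{x_k\}_{k=0}^\infty$ is any sequence satisfying the conditions of section 3. The first lemma contains all that is needed from the linesearch.

**LEMMA 4.1.**

(i) *The steps $x_{k+1}-x_k$ tend to zero.*

(ii) *Along any subsequence on which $\mathcal W_{k+1}\subseteq\mathcal W_k$,*

$$g_k^Ts_k\to0,\qquad g_k^Tq_k\to0,\qquad d_k^TH_kd_k\to0.\tag{4.1}$$

*Proof.* By (3.7), $f(x_k)$ is nonincreasing, so the iterates remain in the compact set of A2. On the convex hull of that set, $\nabla^2f$ is bounded and uniformly continuous. Since $f(x_k)$ converges, (3.7) also gives

$$\gamma_k\alpha_k+\tfrac12\kappa_k\alpha_k^2\to0.\tag{4.2}$$

We first show that if $\gamma_k+\kappa_k\to0$ along a subsequence, then (4.1) holds and $p_k\to0$ along it. The first two limits in (4.1) follow from the signs in (3.1). Then $s_k\to0$ by (3.2), and $q_k\to0$ by (3.5) and (3.6a). Hence
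$$0\ge d_k^TH_kd_k=\phi_k''(0)+o(1)\ge-\kappa_k+o(1).$$
This gives the third limit, and $d_k\to0$ by (3.3).

If (i) fails, the bounded quantities $\alpha_k$ and $\|p_k\|$ are both bounded away from zero on some subsequence. There (4.2) gives $\gamma_k+\kappa_k\to0$, and so $p_k\to0$, a contradiction.

If (ii) fails, there is a subsequence on which $\mathcal W_{k+1}\subseteq\mathcal W_k$ and $\gamma_k+\kappa_k\ge\epsilon>0$. Along it $\alpha_k\to0$ by (4.2), so P3 applies for large $k$. Substituting $\phi_k'(\alpha_k)=-\gamma_k+\alpha_k(\phi_k''(0)+o(1))$ in (3.8) yields

$$0\le(1-\eta)\gamma_k\le\alpha_k\left(\phi_k''(0)+\eta\kappa_k+o(1)\right).$$

Thus $\gamma_k\to0$, and eventually $-\phi_k''(0)=\kappa_k\ge\epsilon/2$. Since $\eta<1$ and $\alpha_k>0$, the right-hand side is then negative for large $k$, a contradiction. ∎

Now fix a limit point $x^*$, and let $\mathcal A$, $A_A$, and $Z_A$ refer to it. Call an index set $\mathcal W$ *recurrent* if there is a subsequence on which $\mathcal W_k=\mathcal W$ and $x_k\to x^*$. Call it *maximal* if it is recurrent and is not properly contained in a recurrent set. Recurrent sets are subsets of $\mathcal A$, and each lies in a maximal set. As there are only finitely many index sets, Lemma 4.1(i) shows that

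$$\lim_{k\in I}x_k=x^*\ \Rightarrow\ \mathcal W_{k-1},\ \mathcal W_k,\ \mathcal W_{k+1}\text{ are recurrent for all large }k\in I.\tag{4.3}$$

In particular, a maximal set exists. The next lemma obtains all the optimality conditions except the sign of the multipliers.

**LEMMA 4.2.** *There is a unique $\pi_A$ with $\nabla f(x^*)=A_A^T\pi_A$, and $\lambda_{\min}(Z_A^T\nabla^2f(x^*)Z_A)\ge0$. Moreover, for every maximal set $\mathcal W$,*

(i) *there is a subsequence on which $x_k\to x^*$ and $\mathcal W_{k-1}=\mathcal W_k=\mathcal W$;*

(ii) *$\mathcal W$ contains every $i\in\mathcal A$ with $(\pi_A)_i\ne0$;*

(iii) *$(\pi_k)_i\to(\pi_A)_i$ for all $i\in\mathcal W$, along any subsequence on which $x_k\to x^*$ and $\mathcal W_k=\mathcal W$.*

*Proof.* Let $\mathcal W$ be maximal, and take a subsequence on which $\mathcal W_k=\mathcal W$ and $x_k\to x^*$. By P2, one of $\mathcal W_{k-1}$ and $\mathcal W_{k+1}$ contains $\mathcal W$. For large $k$ that set is recurrent by (4.3), and so it equals $\mathcal W$. Replacing $k$ by $k+1$ where necessary proves (i).

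Apply Lemma 4.1(ii), (3.2), and (3.3) to the iterations $k-1$, with $k$ as in (i). These iterates also tend to $x^*$, and therefore

$$Z^T\nabla f(x^*)=0,\qquad\lambda_{\min}(Z^T\nabla^2f(x^*)Z)\ge0,\tag{4.4}$$

where $Z$ is the null-space basis belonging to $\mathcal W$. Since $\mathcal W\subseteq\mathcal A$, the range of $Z$ contains that of $Z_A$, so (4.4) also holds with $Z_A$ in place of $Z$. By A3, the vectors $a_i$, $i\in\mathcal A$, are linearly independent. The first relation in (4.4) says that $\nabla f(x^*)$ is a combination of those with $i\in\mathcal W$. This proves the existence and uniqueness of $\pi_A$, as well as (ii).

Along a subsequence as in (iii), (4.4) gives $Z_k^Tg_k\to0$. Hence $\sum_{i\in\mathcal W}\big((\pi_k)_i-(\pi_A)_i\big)a_i\to0$ by (3.4) and (ii), and linear independence proves (iii). ∎

We can now prove the theorem of Forsgren and Murray [3, Theorem 4.6].

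**THEOREM 4.3.** *Let A1–A3 hold, let $\{x_k\}_{k=0}^\infty$ satisfy the conditions of section 3, and let $x^*$ be any of its limit points.*

(a) *There is a vector $\pi_A$ such that*
$$\nabla f(x^*)=A_A^T\pi_A,\qquad\pi_A\ge0,\qquad\lambda_{\min}(Z_A^T\nabla^2f(x^*)Z_A)\ge0.$$

(b) *Suppose also that $\pi_A>0$ and $\lambda_{\min}(Z_A^T\nabla^2f(x^*)Z_A)>0$. Then $x_k\to x^*$, and $\mathcal W_k=\mathcal A$ and $p_k=s_k$ for all large $k$.*

(c) *Under the hypotheses of* (b), *the choice*
$$s_k=-Z_A(Z_A^TH_kZ_A)^{-1}Z_A^Tg_k\tag{4.5}$$
*for large $k$ satisfies* (3.2), *and with it the step $\alpha_k=1$ is eventually feasible and satisfies* (3.7) *and* (3.8). *If these choices are made for all large $k$ and $\nabla^2f$ is Lipschitz continuous near $x^*$, the convergence is at least q-quadratic.*

*Proof.* (a) By Lemma 4.2, only $\pi_A\ge0$ remains to be shown. Suppose that $\pi_A$ has a negative component. Take a maximal set $\mathcal W$ and a subsequence $I$ as in Lemma 4.2(i). Parts (ii) and (iii) of that lemma give

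$$\lim_{k\in I}\pi_{\min,k}<0.\tag{4.6}$$

Let $k\in I$ be large. By (4.3), $\mathcal W_{k+1}$ lies in some maximal set $\mathcal W'$. We claim that every $i\in\mathcal W$ belongs to $\mathcal W'$.

- If $(\pi_A)_i\ne0$, this is Lemma 4.2(ii) applied to $\mathcal W'$.
- If $(\pi_A)_i=0$, then $(\pi_k)_i>\nu\pi_{\min,k}$ by Lemma 4.2(iii) and (4.6). Hence $i\in\mathcal W_{k+1}\subseteq\mathcal W'$ by (3.6b) and P1.

Since $\mathcal W$ is maximal, $\mathcal W'=\mathcal W$. Thus $\mathcal W_{k+1}\subseteq\mathcal W_k$ for all large $k\in I$. Lemma 4.1(ii) now gives $\lim_{k\in I}g_k^Tq_k=0$, and (3.6a) contradicts (4.6).

(b) Since $\pi_A>0$, Lemma 4.2(ii) shows that $\mathcal A$ is the only maximal set. Choose $c>0$ and a closed ball $B$ of radius $\rho>0$ about $x^*$ on which $\lambda_{\min}(Z_A^T\nabla^2f(x)Z_A)\ge c$ and no constraint outside $\mathcal A$ is active. Consider the condition

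$$x_k\in B\quad\text{and}\quad\mathcal W_k=\mathcal A.\tag{4.7}$$

If $\rho$ is small enough and $K$ is large enough, (4.7) implies $\pi_{\min,k}>0$ for $k\ge K$; otherwise some subsequence would violate Lemma 4.2(iii). The monotone sequence $f(x_k)$ tends to $f(x^*)$. By this and Lemma 4.1(i), we may increase $K$ so that $f(x_k)-f(x^*)\le c\rho^2/8$ and $\|x_{k+1}-x_k\|\le\rho/2$ for $k\ge K$.

Suppose that (4.7) holds for some $k\ge K$. Then $x_k-x^*$ is in the range of $Z_A$, which is orthogonal to $\nabla f(x^*)$, and Taylor's theorem gives

$$\tfrac12c\|x_k-x^*\|^2\le f(x_k)-f(x^*).\tag{4.8}$$

Thus $\|x_k-x^*\|\le\rho/2$, so $x_{k+1}\in B$ and $\mathcal W_{k+1}\subseteq\mathcal A$. Also $q_k=0$ by (3.5), so $\mathcal W_{k+1}\supseteq\mathcal A$ by P1. Hence (4.7) holds for $k+1$.

Since $\mathcal A$ is recurrent, (4.7) does hold for some $k\ge K$, and therefore for all later $k$. Now (4.8) gives $x_k\to x^*$. For these $k$ we have $q_k=0$, and $d_k=0$ because $Z_A^TH_kZ_A$ is positive definite. Thus $p_k=s_k$.

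(c) For large $k$, the direction (4.5) satisfies

$$Z_A^TH_ks_k=-Z_A^Tg_k,\qquad\gamma_k=-g_k^Ts_k=s_k^TH_ks_k\ge c\|s_k\|^2,\qquad\kappa_k=0,\tag{4.9}$$

which implies (3.2). Since $Z_A^Tg_k\to0$, we have $s_k\to0$. As $A_As_k=0$ and the other constraints are inactive at $x^*$, eventually $\bar\alpha_k=\alpha_{\max}\ge1$. Taylor's theorem and (4.9) give

$$\phi_k(1)-\phi_k(0)=\left(-\tfrac12+o(1)\right)\gamma_k,\qquad\phi_k'(1)=o(1)\,\gamma_k.$$

Because $\mu<\frac12$ and $\eta>0$, the unit step satisfies (3.7) and (3.8) for large $k$.

Finally, put $e_k=x_k-x^*$, and let $L$ be a Lipschitz constant for $\nabla^2f$ near $x^*$. With the unit step, $e_{k+1}=e_k+s_k$ lies in the range of $Z_A$. Using (4.9) and $Z_A^T\nabla f(x^*)=0$, we obtain for large $k$

$$c\|e_{k+1}\|\le\|Z_A^TH_ke_{k+1}\|=\left\|Z_A^T\big(H_ke_k-g_k+\nabla f(x^*)\big)\right\|\le\tfrac12L\|e_k\|^2.\qquad∎$$

## 5. Discussion

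The theorem of [3] has been proved for the full class of algorithms defined there, with multiple additions and deletions and with zero steps allowed. Part (a) requires neither strict complementarity nor convergence of the whole sequence. Assumption A3 is invoked once, and only at the limit point under study.

The saving comes from the set $\mathcal W'$ in the proof of part (a). In [3], the working set is compared with one that the algorithm reaches a bounded number of iterations later. That iteration has to be located, the intervening additions and deletions have to be controlled, and the hypotheses have to be re-established so that the comparison can be repeated. Here $\mathcal W'$ exists simply because a finite family of sets has a maximal member above each of its members. It does not matter when, or by what route, the algorithm visits $\mathcal W'$. Consequently the global argument never examines more than three consecutive working sets.
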